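\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Vc}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Online Sparse Subspace Clustering Without Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers sparse subspace clustering on a sliding window of $T$ points, with $n$ proximal gradient steps per arrival, and asks which budgets $n$ lead to correct labels. For random data on subspaces of fixed dimension $d$, the critical budget is $n=T^{2/(d-1)+o(1)}$, and it is an upper limit. Below it, down to a single step per arrival, spectral clustering is consistent at arbitrary angles, provided that no two subspaces share a hyperplane. Yet the iterate is asymptotically no closer to the batch minimizer than the zero matrix is. Above it, the iterate tracks the minimizer, and the similarity graph breaks into order $T$ connected components.
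\end{abstract}

\noindent\textbf{Index Terms:} Subspace clustering; online algorithms; time-varying optimization; graph connectivity; implicit regularization.

\section{Introduction and Problem Setup}
\label{sec:intro}

When data arrive faster than an optimization problem can be solved, one takes a few iterations per datum and passes an unfinished solution to the next stage. Time-varying optimization measures such a solution by its distance from the exact one. The user, however, cares about the output of the next stage. This paper studies a clustering task in which the two criteria call for opposite budgets.

Let $x_1,x_2,\ldots\in\R^N$ be unit vectors on a union of $S\ge2$ subspaces $\Sc_1,\ldots,\Sc_S$, and let $X_t=[x_{t-T+1},\ldots,x_t]$ be the current window.\footnote{\emph{Notation}: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_1$ the entrywise $\ell_1$ norm, and $(a)_+=\max\{a,0\}$. For unit vectors, $\rho(x,y)=\min\{\|x-y\|,\|x+y\|\}$ and $B(y,r)=\{x:\rho(x,y)\le r\}$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Constants never depend on $T$, $n$ or $t$.} Sparse subspace clustering (SSC) \cite{Vidal} has two stages. Step [S1] computes
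\begin{equation}\label{eq:sr}
C_t^*\in\argmin_{\mathrm{diag}(C)=0}\;F_t(C):=\|C\|_1+\frac{\lambda}{2}\|X_t-X_tC\|_F^2,\tag{SR$_t$}
\end{equation}
where $\lambda>1$ (for $\lambda\le1$ the zero matrix is optimal). Step [S2] runs spectral clustering with similarities $|C_t^*|+|C_t^*|^\top$. Madden, Becker and Dall'Anese \cite{MBD} proposed to replace $C_t^*$ by a matrix $C_t$ that receives only $n$ proximal gradient steps per arrival. They bounded its tracking error and its dynamic regret, and their experiments suggested that clustering succeeds once the objective error is small enough. Two questions were left open:
\begin{enumerate}
\item[(q1)] How large must $n$ be for the labels to be correct?
\item[(q2)] Are the labels correct because $C_t$ tracks $C_t^*$?
\end{enumerate}

We answer both for random data on subspaces of dimension $d$, as $T\to\infty$. The results are as follows, with $\varepsilon>0$ arbitrary.
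\begin{center}
\begin{tabular}{lcl}
steps per arrival & $\|C_t-C_t^*\|_F/\|C_t^*\|_F$ & outcome\\ \hline
$1\le n\ll T^{\frac{2}{d-1}}(\log T)^{-\frac{d+1}{d-1}}$\rule{0pt}{3.2ex} & $\to1$ & all but $o(T)$ labels are correct\\
$n\ge T^{\frac{2}{d-1}+\varepsilon}$ & $\to0$ & the graph has $\asymp T$ components
\end{tabular}
\end{center}
The first line allows every $\lambda>1$, arbitrary angles, and intersections of dimension up to $d-2$. If the subspaces meet pairwise only at the origin, a constant budget gives exact recovery.

The standard guarantees for batch SSC \cite{Vidal,SC,SEC} exclude edges between subspaces and do not cover step [S2]. The obstacle is that the graph may be disconnected within a subspace \cite{NH}. Known remedies change the method, by merging components afterwards \cite{WWS}, adding a ridge penalty or dropout \cite{EnSC,CLY}, or using nearest neighbors instead \cite{HB}. On the optimization side, the tracking bounds of \cite{MBD} have been sharpened in \cite{MBD2,KMT}, which do not address labels. To our knowledge, no clustering guarantee for the online iterate was previously available. We show that the unfinished optimization itself supplies the missing connectivity. Section~\ref{sec:sparse} describes the matrix $C_t$, and Section~\ref{sec:spectral} derives the consequences for clustering.

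\section{Online Sparse Representation}
\label{sec:sparse}

The smooth part of $F_t$ has a $\lambda T$-Lipschitz gradient, so we take the step size $\gamma=1/(\lambda T)$. The re-indexing of the iterate is not spelled out in \cite{MBD}; we let coefficients follow their data points. Thus, when $x_t$ arrives, the row and column of $x_{t-T}$ are deleted from $C_{t-1}$, and a zero row and column are appended for $x_t$. Then $C_t$ is obtained by $n$ applications of
\begin{equation}\label{eq:alg}
C\mapsto \mathrm{prox}_{\gamma\|\cdot\|_1,\,\mathrm{diag}(\cdot)=0}\bigl(C-\gamma\lambda X_t^\top(X_tC-X_t)\bigr).
\end{equation}

The columns do not interact, so we follow the column $c$ of one point $y$. Its \emph{life} consists of $nT$ steps, $n$ at each \emph{age} $0,\ldots,T-1$. Its \emph{dictionary} $X$ consists of the other points in the window. We regard $c_j\ne0$ as a \emph{weight} $w_u=|c_j|$ on the \emph{atom} $u=\mathrm{sign}(c_j)x_j$, and give weight zero to the remaining vectors $\pm x_j$. Put
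\[
\beta=1-1/\lambda,\qquad p=\lambda(y-Xc),\qquad q=p-y=\lambda(\beta y-Xc).
\]
Expanding the square shows that the cost of the column, shifted by a constant, is
\begin{equation}\label{eq:G}
G(c):=\|c\|_1+\frac\lambda2\|y-Xc\|^2-1+\frac1{2\lambda}
=\frac12\sum_u w_u\|u-y\|^2+\frac{\|q\|^2}{2\lambda}.
\end{equation}
In particular,
\begin{equation}\label{eq:mass}
\|c\|_1\le1+G(c),\qquad\text{and}\qquad \|c\|_1\ge\|Xc\|\ge\beta/2\ \text{ if }\ G(c)\le\lambda\beta^2/8 .
\end{equation}
One step $c\mapsto c^+$ soft-thresholds $c+\gamma X^\top p$ at level $\gamma$. Hence
\begin{equation}\label{eq:step}
w_u^+\le\bigl(w_u+\gamma(\ip up-1)\bigr)_+,\qquad |c_j^+-c_j|\ge\gamma\bigl(|\ip{x_j}p|-1\bigr)_+ ,
\end{equation}
where, for every unit vector $u$,
\begin{equation}\label{eq:dual}
\ip up-1=\ip uq-\tfrac12\|u-y\|^2 .
\end{equation}
The step is nonexpansive. By \cite[Thm.~10.16]{Beck}, every $z$ supported on the dictionary satisfies
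\begin{equation}\label{eq:pg}
\|c^+-z\|^2+2\gamma\bigl(G(c^+)-G(z)\bigr)\le\|c-z\|^2 .
\end{equation}
Taking $z=c$ shows that a step lowers $G$ by at least $\|c^+-c\|^2/(2\gamma)$.

Given $L$ dictionary points in $B(y,s)$, their \emph{cap vector} $z$ puts weight $\beta/L$ on each, with the sign that is closer to $y$. By \eqref{eq:G},
\begin{equation}\label{eq:cap}
\|z\|^2\le1/L,\qquad G(z)\le(\beta+\lambda\beta^2)s^2/2\le\lambda s^2/2 .
\end{equation}
Number the steps of the life from $0$, and let $c_i^+$ be the output of step $i$. The first result holds for arbitrary unit vectors. It says that accumulated cost forces edges into the graph.

\begin{theorem}\label{thm:edge}
Let $c$ be the column of $y$ after $k$ steps. For every $x_j$ that is older than $y$ and still in the window,
\[
|c_j|\ge\frac\gamma\beta\sum_{i<k}\Bigl(G(c_i^+)-\frac\lambda2\rho(x_j,y)^2\Bigr).
\]
\end{theorem}
\begin{proof}
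Let $z$ be the cap vector of the single point $x_j$, which has been in the dictionary at all $k$ steps. Deleting another coordinate cannot increase $\|c-z\|$, and the column starts at zero. Summing \eqref{eq:pg} gives
\[
\|c-z\|^2+2\gamma\sum_{i<k}\bigl(G(c_i^+)-G(z)\bigr)\le\|z\|^2.
\]
Now use $\|z\|^2-\|c-z\|^2\le2\ip cz\le2\beta|c_j|$ and \eqref{eq:cap}.
\end{proof}

The remaining results use the following model.

\begin{assumption}\label{as}
The subspaces are distinct and have dimension $d=m+1\ge2$. The $x_t$ are independent with law $\mu$. This law is carried by the unit spheres $\Mc_\ell$ of the $\Sc_\ell$, and on each sphere it has a density bounded above and below by positive constants.
\end{assumption}

From now on $\mu$ and $\lambda$ are fixed, $T$ is large, and $t\ge2T$ is arbitrary. The lives of the points in the window then all have the same law. So the expected sum of a quantity over the columns of $C_t$ equals its expected sum over the $T$ ages of one column. We refer to this as \emph{stationarity}.

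Call $y=x_\tau$ \emph{regular} if, for every interval of indices $I\subset(\tau-T,\tau+T)$ and every set $H=\{x\in\Mc_\ell:|\ip xv|\ge a\}$ with $v\in\R^N$ and $a\in\R$,
\begin{equation}\label{eq:vc}
\tfrac12|I|\mu(H)-O(\log T)\le\#\{j\in I:x_j\in H\}\le2|I|\mu(H)+O(\log T).
\end{equation}
These sets have finite VC dimension. By the relative deviation inequalities \cite[Thm.~5.1]{BBL} and a union bound over $I$, the constant can be fixed so that $y$ is regular with probability at least $1-T^{-10}$. The sets $H$ include the balls $B(x,r)\cap\Mc_\ell$. Let $r_0$ be a large constant times $(\log T/T)^{1/m}$. Then, for $|I|\ge T/4$, $x\in\Mc_\ell$ and $r_0\le r\le2$,
\begin{equation}\label{eq:count}
\#\{j\in I\setminus\{\tau\}:x_j\in B(x,r)\cap\Mc_\ell\}\asymp\#\{j\in I:x_j\in B(x,r)\}\asymp Tr^m .
\end{equation}
Finally, define
\[
s_k=k^{-1/(m+2)},\qquad \theta=s_{nT},\qquad h=T^{-1/m}.
\]
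We treat two cases:

\smallskip
\noindent i) \emph{Small budget}: $1\le n=o\bigl(T^{2/m}(\log T)^{-(m+2)/m}\bigr)$. The upper bound is equivalent to $\theta/r_0\to\infty$.

\noindent ii) \emph{Large budget}: $n\ge T^{2/m+\varepsilon}$ for a fixed $\varepsilon\in(0,1)$.
\smallskip

In case i), a column that has had $k$ steps is spread over a ball of radius about $s_k$.

\begin{theorem}\label{thm:small}
Under Assumption~\ref{as}, in case i), there is $\kappa>0$ such that the following holds with probability $1-O(T^{-10})$. The point $y$ is regular, and for $1\le k\le nT$ its column $c$ after $k$ steps satisfies:
\begin{enumerate}
\item[(a)] $\|c\|^2+\gamma\sum_{i<k}G(c_i^+)\lesssim\gamma s_k^{-m}$.
\item[(b)] $G(c)\gtrsim s_k^2$, and $|c_j|\gtrsim\gamma s_k^{-m}$ for every older dictionary point $x_j\in B(y,\kappa s_k)$.
\item[(c)] $\|c\|_1\lesssim1$. Moreover, for each $s>0$ there are constants $k_0(s)$ and $T_0(s)$ such that $c$ is supported on $B(y,s)$ whenever $k\ge k_0(s)$ and $T\ge T_0(s)$.
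\end{enumerate}
\end{theorem}
\begin{proof}
Shift the indices so that $y=x_0$, and suppose that $y$ is regular.

(a) The points with indices in $[\lfloor T/2\rfloor-T+1,-1]$ are in the dictionary through age $\lfloor T/2\rfloor$. Those with indices in $[1,\lfloor T/2\rfloor]$ are in it from that age on. By \eqref{eq:count}, each group provides a cap vector $z$ of radius $s_k$ with $\|z\|^2+\gamma kG(z)\lesssim\gamma s_k^{-m}$. Sum \eqref{eq:pg} with the first vector through age $\lfloor T/2\rfloor$, and with the second afterwards. The triangle inequality at the switch gives (a). Deleting a weight $w$ lowers $\|c-z\|^2$ by $w^2$. So, if $w_L$ is the weight deleted with $x_{-L}$, the same sum for $k=nT$ gives
\begin{equation}\label{eq:deleted}
\sum_{L=1}^{T-1}w_L^2\lesssim\gamma\theta^{-m}=o(1/\log T).
\end{equation}

(b) Let $i<k$ and fix $\kappa_1\in(0,1)$. By (a), \eqref{eq:count} and Cauchy--Schwarz, $c_i^+$ has total weight $O(\kappa_1^{m/2})$ on $B(y,\kappa_1s_k)$. Choose $\kappa_1$ so that this is at most $\beta/4$. By \eqref{eq:mass}, either $G(c_i^+)>\lambda\beta^2/8$, or weight at least $\beta/4$ lies outside the ball. In both cases \eqref{eq:G} gives $G(c_i^+)\ge\kappa_2s_k^2$ for a constant $\kappa_2\in(0,1)$. Apply Theorem~\ref{thm:edge} with $\lambda\kappa^2=\kappa_2$, and note that $ks_k^2=s_k^{-m}$.

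(c) We first show that deletions cannot undo the progress of the steps: between any two moments of the life,
\begin{equation}\label{eq:mono}
G(\text{later column})\le G(\text{earlier column})+o(1).
\end{equation}
Consider the last step before $x_{-L}$ is deleted. Let it lower $G$ by $\Delta_L$ and change $p$ to $p^+$. Then $\|p^+-p\|^2\le\lambda^2T\|c^+-c\|^2\le2\lambda\Delta_L$. Put $\phi_L(x)=(|\ip xp|-1)_+$ if $\|p\|\le2\lambda$, and $\phi_L=0$ otherwise. In the former case, deleting the atom $u=\pm x_{-L}$ raises $G$ by
\begin{equation}\label{eq:jump}
w_L(\ip u{p^+}-1)+\tfrac\lambda2w_L^2\le w_L\phi_L(x_{-L})+\tfrac12\Delta_L+2\lambda w_L^2 .
\end{equation}

Until this deletion, the algorithm has treated $x_{-L},\ldots,x_{-1}$ symmetrically. Let $\mathcal F_L$ be generated by their unordered set and by all other data points. These $\sigma$-fields increase as $L$ decreases, and $\phi_L$ is $\mathcal F_L$-measurable. By exchangeability (we do not condition on regularity here),
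\[
\E[\phi_L(x_{-L})^2\mid\mathcal F_L]=e_L:=\frac1L\sum_{j=1}^L\phi_L(x_{-j})^2 .
\]
A random variable $\zeta\in[0,1]$ satisfies $\E e^{\zeta}\le e^{2\E\zeta}$. Apply this conditionally to each $\phi_L(x_{-L})^2/(4\lambda^2)$ in turn, and use Markov's inequality and a union bound. With probability $1-T^{-10}$, over every interval of values of $L$,
\begin{equation}\label{eq:mart}
\sum\phi_L(x_{-L})^2\le2\sum e_L+O(\log T).
\end{equation}

Next we bound $e_L$. Let $v$ be the maximum of $\phi_L$ on $\bigcup_\ell\Mc_\ell$, and let $\Phi=\int\phi_L^2\,d\mu$. Since $\phi_L$ is $2\lambda$-Lipschitz, $\Phi\gtrsim v^{m+2}$. By \eqref{eq:step}, $\Delta_L\ge\frac\gamma2\sum_j\phi_L(x_j)^2$, where the sum is over the dictionary. Integrating \eqref{eq:vc} over the level sets of $\phi_L$ therefore gives
\[
\Phi\lesssim\Delta_L+v^2\,\frac{\log T}{T},\qquad e_L\lesssim\Phi+v^2\,\frac{\log T}{L}.
\]
By Young's inequality, $v^2a\le\alpha v^{m+2}+O_\alpha(a^{1+2/m})$ for all $a,\alpha>0$. For small $\alpha$, the term $\alpha v^{m+2}$ is absorbed by $\Phi$. Since also $e_L\le4\lambda^2$, we obtain
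\[
e_L\lesssim\Delta_L+\min\bigl\{1,(\log T/L)^{1+2/m}\bigr\}.
\]
The last term sums to $O(\log T)$. By Cauchy--Schwarz, \eqref{eq:deleted} and \eqref{eq:mart}, over every interval,
\[
\sum w_L\phi_L(x_{-L})\le\Bigl(o(1/\log T)\bigl(\textstyle\sum\Delta_L+\log T\bigr)\Bigr)^{1/2}\le\tfrac12\sum\Delta_L+o(1).
\]
So the increases \eqref{eq:jump} exceed the decreases $\Delta_L$ by at most $o(1)$ in total. This proves \eqref{eq:mono} for periods that begin with a step and whose steps all have $\|p\|\le2\lambda$.

The bound $\|p\|\le2\lambda$ holds whenever $G(c)\le G(0)+1$. Apply the estimate from the start of the life to the first moment with $G(c)>G(0)+1$. It shows that no such moment exists, and so $\|c\|_1\lesssim1$. A period that begins with a deletion adds only $O(w_L)=o(1)$. This proves \eqref{eq:mono}.

Now fix $s>0$. By (a), $\min_{i<k_1}G(c_i^+)\lesssim s_{k_1}^2$. By \eqref{eq:mono} and \eqref{eq:G}, there is thus a constant $k_1=k_1(s)$ such that $\|q\|\le s^2/4$ from step $k_1$ on. At that point every weight is at most $2\lambda\gamma k_1$. Afterwards, by \eqref{eq:step} and \eqref{eq:dual}, an atom with $\|u-y\|>s$ loses at least $\gamma s^2/4$ per step until its weight is zero, and it then stays at zero. Take $k_0=k_1+\lceil8\lambda k_1/s^2\rceil$.
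\end{proof}

Comparing the iterate with a smoothed minimizer, as in part (a), is the method of \cite{JLLO,Chizat}. The exponent $2/(m+2)$ appears in \cite{Chizat} as a convergence rate for static problems over measures. That early stopping can act as regularization is also classical \cite{YRC}. What clustering requires in addition is the entrywise information in (b) and (c), under a dictionary that keeps changing.

Call $y$ \emph{good} if the conclusions of Theorem~\ref{thm:small} hold, and let $c^{(a)}$ be its column at the end of age $a$. Since $G$ does not increase during an age, part (a) gives
\begin{equation}\label{eq:life}
\sum_{a<T}G(c^{(a)})\lesssim\theta^{-m}/n=T\theta^2\qquad\text{for good }y.
\end{equation}

\begin{corollary}\label{cor:notrack}
Under Assumption~\ref{as}, in case i), $\|C_t-C_t^*\|_F/\|C_t^*\|_F\to1$ in probability, uniformly over minimizers $C_t^*$. The objective error $F_t(C_t)-F_t(C_t^*)$ is of exact order $T\theta^2$ in probability.
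\end{corollary}
\begin{proof}
Let $c^*$ be the column of a regular point in a minimizer. By \eqref{eq:cap}, $G(c^*)\lesssim r_0^2$, so $\|c^*\|_1\ge\beta/2$. By optimality, its atoms lie on the hyperplane $\ip up=1$. Almost surely, an affine hyperplane that misses the origin contains at most $d$ of the vectors $\pm x_j$ from each sphere. Thus $c^*$ has at most $Sd$ nonzero entries. If all points of the window are regular, it follows that
\begin{equation}\label{eq:star}
\|C_t^*\|_F^2\gtrsim T.
\end{equation}
On the other hand, $\|C_t\|_F^2\lesssim T\gamma\theta^{-m}=o(T)$ if all points are good. For the objective error, the lower bound follows from Theorem~\ref{thm:small}(b) and $r_0=o(\theta)$. The upper bound follows from \eqref{eq:life}, stationarity and Markov's inequality.
\end{proof}

We turn to case ii). A single deletion can now remove most of the weight of a column, which then spreads out and contracts again. The contraction is controlled by the following estimate.

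\begin{lemma}\label{lem:static}
Let $c_0,c_1,\ldots$ be the iterates on a fixed dictionary, with corresponding vectors $p_i$. Let $i\ge2$, $s>0$ and $A\ge1$. Suppose that $B(y,s)$ contains at least $1/(A\gamma is^2)$ dictionary points, and that some $z$ has $G(z)\le As^2$ and $\|c_0-z\|^2\le A\gamma is^2$. Then, for a constant $K$ depending only on $A$ and $\lambda$, and every unit vector $u$,
\begin{equation}\label{eq:static}
G(c_i)\le Ks^2,\qquad \ip u{p_i}-1\le Ks^2-\tfrac14\|u-y\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Summing \eqref{eq:pg} gives $G(c_i)\le G(c_{\lfloor i/2\rfloor})\le3As^2$. Hence $q=p_i-y$ has $\|q\|^2\le6\lambda As^2$. The step lengths are nonincreasing, and their squares from step $\lfloor i/2\rfloor$ on sum to at most $6\gamma As^2$. So $\|c_{i+1}-c_i\|^2\le12A\gamma s^2/i$. By \eqref{eq:step} and the number of points in $B(y,s)$, some $u_0=\pm x_j$ with $\|u_0-y\|\le s$ has $\ip{u_0}{p_i}-1\le4As^2$. Then \eqref{eq:dual} gives $\ip yq\le4As^2+s^2/2+s\|q\|$. For any $u$, it also gives $\ip u{p_i}-1\le\ip yq+\|q\|^2-\|u-y\|^2/4$.
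\end{proof}

Let $\delta(y)$ be the $\rho$-distance from $y$ to the nearest other point of the window.

\begin{theorem}\label{thm:large}
Under Assumption~\ref{as}, in case ii), there is $R_0\ge1$ such that the following holds with probability tending to one. All columns of $C_t$ have $\|c\|_1\lesssim1$. Apart from $o(T)$ exceptional columns, which together have $o(T)$ nonzero entries, the column $c$ of each point $y$ satisfies:
\begin{enumerate}
\item[(a)] $c$ is supported on $B(y,R_0\max\{\delta(y),h\})$.
\item[(b)] $G(c)\le G(z)+T^{-\varepsilon/3}h^2$ for every $z$ with $\|z\|_1\le1$ that is supported on the dictionary points in $B(y,r_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\sigma_i=\max\{s_{i+1},r_0\}$, $\Lambda=\log T$ and $g_*=\lceil T^{1-\varepsilon/2}\rceil$. Then $\gamma ng_*h^2\ge T^{\varepsilon/2}/\lambda$, and $\sigma_i=r_0$ for $i\ge ng_*$.

\emph{Interruptions.} Declare age $0$ to be an interruption. If the latest interruption was at age $a$, declare age $a+g$ to be one if the point entering or the point leaving at that age lies in $B(y,\Lambda\sigma_{ng})$. Call the gap $g$ \emph{short} if $g<g_*$, and \emph{long} otherwise. All points that enter or leave during the life are distinct samples, so they are independent. Given the earlier ones, an interruption is thus followed by a short gap with probability $O(\eta)$, where
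\[
\eta:=\sum_{g=1}^{g_*}(\Lambda\sigma_{ng})^m\lesssim\Lambda^m\bigl(n^{-\frac m{m+2}}T^{\frac2{m+2}}+g_*r_0^m\bigr)\lesssim\Lambda^{m+1}T^{-\varepsilon/3}.
\]
Let $J=\lceil12/\varepsilon\rceil$. With probability $1-O(T^{-2})$, the point $y$ is regular and never has $J$ consecutive short gaps. Call such a point \emph{typical}. The number $Z$ of interruptions in a life satisfies $\E Z\le1+O(T\Lambda^mr_0^m)+O(\eta)\E Z$, so $\E Z\lesssim\Lambda^{m+1}$.

Let $y$ be typical. Call $c$ \emph{$A$-tame} if the following two conditions hold.
\begin{enumerate}
\item[(t1)] For each $s\in[r_0,1]$, some $z$ on the current dictionary has all its atoms within distance $As$ of $y$, and satisfies $G(z)\le As^2$ and $\|c-z\|^2\le A\gamma s^{-m}$.
\item[(t2)] $w_u\le A\gamma\|u-y\|^{-m}$ whenever $\|u-y\|>Ar_0$.
\end{enumerate}
Cap vectors show that $c=0$ is $O(1)$-tame. Taking $s=1$ in (t1) shows that an $A$-tame $c$ has $\|c\|_1=O_A(1)$, and hence $G(c)=O_A(1)$. Below, $K$ and $A'$ are large constants depending on $A$, and $T$ is so large that $\Lambda$ exceeds them.

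\emph{Between interruptions.} Suppose that the column $c_0$ is $A$-tame just after the change of dictionary at an interruption. Freeze the dictionary, and let $c_1,c_2,\ldots$ be the resulting iterates. For $i\ge1$ we have $i\sigma_i^{m+2}\ge1/2$. So (t1), \eqref{eq:count} and Lemma~\ref{lem:static} give \eqref{eq:static} with $s=\sigma_i$ for $i\ge2$. It also holds for $i\le1$, since $G(c_0)=O_A(1)$.

Take an atom at distance $r>A'r_0$ from $y$. The bounds $\gamma(K\sigma_i^2-r^2/4)$ on its increments in \eqref{eq:step} are nonincreasing in $i$. By induction, its weight in $c_i$ is at most
\[
\gamma\Bigl(Ar^{-m}+\sum_{l<i}\bigl(K\sigma_l^2-r^2/4\bigr)\Bigr)_+\le\gamma\Bigl(Ar^{-m}+3Ki^{\frac m{m+2}}-ir^2/8\Bigr)_+ .
\]
The right side is at most $A'\gamma r^{-m}$ for all $i$, and it vanishes if $i\ge1$ and $r>A'\sigma_i$. Thus $c_i$ satisfies (t2) with constant $A'$, and its atoms lie within $A'\sigma_i$ of $y$.

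Suppose a point leaves or enters after $ng$ steps without causing an interruption. If it leaves, its coefficient in $c_i$ is zero for all $i\ge ng$. If it enters, then $|\ip x{p_i}|\le1$ for all $i\ge ng$ by \eqref{eq:static}, so it never acquires weight. The true column therefore equals $c_i$ until the next interruption.

\emph{Tameness at the next interruption.} Let it occur after $i$ steps. We first check (t1) just before the dictionary changes. For $s\ge\sigma_i$, take $z=c_i$. For $s<\sigma_i$, keep the vector $z$ that served for $c_0$. None of its atoms has left, because $As\le\Lambda\sigma_i$. Also $is^{m+2}\le1$, so \eqref{eq:pg} gives $\|c_i-z\|^2\le3A\gamma s^{-m}$.

Now delete the departing coordinate from both $c_i$ and $z$. If $z$ loses weight $w=O_A(1)$, add to it $w/\beta$ times the cap vector of the new dictionary points in $B(y,s)$. The first term on the right of \eqref{eq:G} equals $\|z\|_1-\ip{Xz}y$. It is sublinear in $z$, so it grows by at most $ws^2/2$. The vector $Xz$ moves by $O_A(s)$, and the added vector has squared norm $O_A(\gamma s^{-m})$. The column is therefore $O_A(1)$-tame after the change.

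\emph{Long gaps reset the constant.} Let $s=\max\{\delta(y),h\}\le r_0$, and note that $\delta(y)$ does not change between interruptions. Let $z$ be the cap vector of the nearest neighbor. For $i\ge ng_*/2$ we have $\gamma is^2\to\infty$, while $\|c_0-z\|=O_A(1)$. So for large $T$, Lemma~\ref{lem:static} applies with $\lambda$ in place of $A$. It gives \eqref{eq:static} with a constant $K_0\ge1$ that is independent of $A$. Put $R_0=\sqrt{8K_0}$. Atoms farther than $R_0s$ from $y$ lose at least $\gamma K_0s^2$ per step, so they are gone by step $ng_*$.

Hence (a) holds for $i\ge ng_*$. So does (b), because summing \eqref{eq:pg} gives $G(c_i)\le G(z)+O_A(1)/(\gamma i)$ for the vectors $z$ in (b). Moreover, $c_i$ is then tame with a constant independent of $A$: take $z=c_i$ for every $s$. By the preceding repair, the same is true after the next change of dictionary.

\emph{Conclusion.} The tameness constant is reset by each long gap, and it is enlarged fewer than $J$ times in between. It is therefore bounded throughout the life, which gives $\|c\|_1\lesssim1$. Call a column exceptional if it has had only $ng$ steps since its latest interruption, with $g<g_*$. It then has $O(T\sigma_{ng}^m)$ nonzero entries. A typical life has at most $Zg_*$ exceptional ages, with $O(ZT\eta)$ nonzero entries in all. Both quantities have expectation $o(T)$. Stationarity and Markov's inequality finish the proof.
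\end{proof}

\begin{corollary}\label{cor:track}
Under Assumption~\ref{as}, in case ii), $\|C_t-C_t^*\|_F/\|C_t^*\|_F\to0$ in probability, uniformly over minimizers $C_t^*$.
\end{corollary}
\begin{proof}
Let $\mathcal C$ be the set of all $c$ that satisfy Theorem~\ref{thm:large}(b) for a given $y$. It contains the exact minimizers, and the law of its diameter does not depend on the age of $y$. All columns of $C_t$ and $C_t^*$ are bounded. By \eqref{eq:star}, it thus suffices to show that the $\ell_1$ diameter of $\mathcal C$ tends to zero in probability.

Rotate so that $y$ is a fixed vector and its subspace is $\R y\oplus\R^m$. Map each $u=\pm x_j$ to $v=(u-y)/h$, and regard $c$ as a measure $\nu$ on the images, with total mass $|\nu|$. Then
\[
h^{-2}G(c)=\frac12\int\|v\|^2d\nu+\frac\lambda2\Bigl\|\frac{\beta-|\nu|}h\,y-\int v\,d\nu\Bigr\|^2 .
\]
The expected number of images in any bounded set is bounded, so these point processes are tight. Along any subsequence that converges in law, we may assume almost sure convergence to a locally finite set $\mathcal P$. The other subspaces recede to infinity, and $\ip vy=-h\|v\|^2/2$, so $\mathcal P\subset\R^m$. The lower bound on the density makes $\mathcal P$ nonempty almost surely. The upper bound makes its factorial moment measures absolutely continuous. Almost surely, then, any $m+1$ or fewer points of $\mathcal P$ are affinely independent, and no $m+2$ lie on a sphere.

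Consider the functional $\Gamma(\nu)=\frac12\int\|v\|^2d\nu+\frac\lambda2\|\int v\,d\nu\|^2$ over measures of mass $\beta$ on $\mathcal P$. It has a minimizer, since bounded second moments imply tightness and convergence of first moments. By strict convexity, all minimizers have the same $b=\int v\,d\nu$. By first-order optimality, they are carried by the points of $\mathcal P$ nearest to $-\lambda b$. These points are affinely independent, so the minimizer is unique.

Placing its weights on the corresponding atoms gives vectors $z$ that are admissible in (b), with $h^{-2}G(z)\to\min\Gamma$. Any sequence $c\in\mathcal C$ thus has $\limsup h^{-2}G(c)\le\min\Gamma$. Its measures have bounded second moments, and their masses tend to $\beta$. Project the vector in the displayed formula onto $\R^m$ and apply Fatou's lemma. This shows that every limit point minimizes $\Gamma$. So every such sequence approaches $z$ in $\ell_1$.
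\end{proof}

\section{Spectral Clustering}
\label{sec:spectral}

Let $W=|C_t|+|C_t|^\top$, and let $D$ be its diagonal degree matrix. Step [S2] takes $D$-orthonormal eigenvectors for the $S$ smallest eigenvalues $\nu_1\le\dots\le\nu_S$ of the problem $(D-W)f=\nu Df$, which is that of the random walk Laplacian. It places them in $U\in\R^{T\times S}$ and clusters the rows by $k$-means. Any constant-factor approximation to $k$-means is allowed. Labels are compared up to permutation.

\begin{theorem}\label{thm:cluster}
Let Assumption~\ref{as} hold, in case i).
\begin{enumerate}
\item[(a)] If $\dim(\Sc_\ell\cap\Sc_{\ell'})\le d-2$ for all $\ell\ne\ell'$, then the fraction of points mislabeled by step [S2] tends to zero in probability.
\item[(b)] If $\Sc_\ell\cap\Sc_{\ell'}=\{0\}$ for all $\ell\ne\ell'$, there is a constant $k_0$ such that the following holds with probability $1-O(T^{-9})$. Once the $\lceil k_0/n\rceil-1$ newest points are removed, the connected components of the graph are exactly the $S$ clusters. In particular, step [S2] makes no error if $n\ge k_0$.
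\end{enumerate}
\end{theorem}
\begin{proof}
We work on the event that all points of the window are good. For a point $y$ that has had $k$ steps, write $s(y)=s_k\ge\theta$. Theorem~\ref{thm:small}(b) gives
\begin{equation}\label{eq:W}
W_{xy}\gtrsim\frac1{Ts(y)^m}\qquad\text{if $x$ is older than $y$ and }\rho(x,y)\le\kappa s(y).
\end{equation}

For (b), take $k_0=k_0(s)$, with $s$ smaller than the distances between the spheres. The points that remain have had at least $k_0$ steps, so no edge among them joins two clusters. By \eqref{eq:W}, any two of them within distance $3r_0$ are adjacent. By \eqref{eq:count}, they form an $r_0$-net of each sphere. The spheres are connected, so (b) follows.

For (a), let $f$ be a function on the window, and put
\[
\Ec(f)=f^\top(D-W)f=\sum_{x,y}|(C_t)_{xy}|\,(f(x)-f(y))^2 .
\]
Let $\Vc$ consist of the $\lceil T/2\rceil$ oldest points, on which $s(y)\le2\theta$. Summing \eqref{eq:W} over neighbors in $\Vc$ shows that every degree is $\gtrsim1$. Also, the columns of $C_t$ have bounded $\ell_1$ norm, and $f(x)^2\le2f(y)^2+2(f(x)-f(y))^2$. Hence
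\begin{equation}\label{eq:deg}
\|f\|^2\lesssim f^\top Df\lesssim\|f\|^2+\Ec(f).
\end{equation}

\emph{Connectivity within clusters.} Let $\Pi$ be the orthogonal projection onto the functions that are constant on each cluster. We claim that
\begin{equation}\label{eq:poin}
\|f-\Pi f\|^2\lesssim\theta^{-2}\Ec(f).
\end{equation}
Fix $\ell$. Let $\Vc_\ell=\Vc\cap\Mc_\ell$ and $r=\kappa\theta/4$, and let $\omega$ be the uniform law on $\Mc_\ell$. For $\xi\in\Mc_\ell$, let $\bar f(\xi)$ be the mean of $f$ over $\Vc_\ell\cap B(\xi,r)$. Let $Q(\xi)$ be the mean of $(f(x)-f(x'))^2$ over pairs in $\Vc_\ell\cap B(\xi,2r)$. Both sets have $\asymp Tr^m$ points. A pair contributes to $Q$ on a set of measure $O(r^m)$, and only if \eqref{eq:W} applies to it. So $\int Q\,d\omega\lesssim\Ec(f)/T$.

If $\|\xi-\xi'\|\le r$, Jensen's inequality gives $(\bar f(\xi)-\bar f(\xi'))^2\lesssim Q(\xi)$. Join two independent uniform points by the shortest arc, and cut the arc into $\lceil\pi/r\rceil$ equal pieces. Each division point is uniform, by rotation invariance. Cauchy--Schwarz along the arc gives $\mathrm{Var}_\omega\bar f\lesssim r^{-2}\int Q\,d\omega$. Each $x\in\Vc_\ell$ belongs to $B(\xi,r)$ for a set of $\xi$ of measure $\asymp r^m$. With $b_\ell=\int\bar f\,d\omega$, we conclude that
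\[
\sum_{x\in\Vc_\ell}(f(x)-b_\ell)^2\lesssim T\Bigl(\int Q\,d\omega+\mathrm{Var}_\omega\bar f\Bigr)\lesssim\theta^{-2}\Ec(f).
\]

For a point $y\notin\Vc$ of cluster $\ell$, average over its neighbors in $\Vc_\ell$. By \eqref{eq:count} and \eqref{eq:W},
\[
(f(y)-b_\ell)^2\lesssim\sum_xW_{xy}(f(x)-f(y))^2+\sum_{x\in\Vc_\ell\cap B(y,\kappa s(y))}\frac{(f(x)-b_\ell)^2}{Ts(y)^m}.
\]
Sum over $y$, grouping the points whose age plus one lies in $[2^i,2^{i+1})$. In such a group, $s(y)\asymp s:=s_{n2^i}$. By \eqref{eq:vc}, the group gives each $x$ a coefficient $O\bigl(2^i/T+\log T/(Ts^m)\bigr)$. These form geometric series in $i$, with sum $O(1+\log T/(T\theta^m))=O(1)$. This proves \eqref{eq:poin}.

\emph{Leakage between clusters.} We show that $\nu_S/\theta^2\to0$ in probability. Fix $\ell$, and let $\psi(x)$ be the distance from $x$ to the union of the other subspaces. The projection onto $\Sc_{\ell'}^\perp$ has rank at least two on $\Sc_\ell$, so $\mu\{x\in\Mc_\ell:\psi(x)\le a\}\lesssim a^2$. For a small constant $b>0$, define
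\[
f_\ell(x)=\min\Bigl\{1,\Bigl(\frac{\log(\psi(x)/b^2)}{\log(1/b)}\Bigr)_+\Bigr\},
\]
which vanishes on the other subspaces. If $\rho(x,y)\le b^2/2$, then $|f_\ell(x)-f_\ell(y)|\le K_b(y)\rho(x,y)$, where
\[
K_b(y)=\frac{2}{\psi(y)\log(1/b)}\quad\text{if }b^2/2\le\psi(y)\le2b,\qquad K_b(y)=0\quad\text{otherwise}.
\]
Summing over dyadic ranges of $\psi$ gives $\int K_b^2\,d\mu\lesssim1/\log(1/b)$, with a constant independent of $b$.

By Theorem~\ref{thm:small}(c) and \eqref{eq:G}, a column that has had $k_0(b^2/2)$ steps contributes at most $2K_b(y)^2G(c)$ to $\Ec(f_\ell)$. By \eqref{eq:life} and stationarity, the expected sum of these contributions over good points is $O(T\theta^2/\log(1/b))$. The other columns contribute $O(k_0(b^2/2))$. They exist only if $n<k_0(b^2/2)$, and in that case $T\theta^2\to\infty$.

The functions $f_1,\ldots,f_S$ have disjoint supports. For small $b$, each equals one on a fixed ball of its sphere, so $f_\ell^\top Df_\ell\gtrsim T$. The min-max principle gives $\nu_S\lesssim T^{-1}\sum_\ell\Ec(f_\ell)$. Apply Markov's inequality, let $T\to\infty$, and then let $b\to0$.

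\emph{Rounding.} By \eqref{eq:poin}, $\|U-\Pi U\|_F^2\lesssim\nu_S/\theta^2\to0$ in probability. By \eqref{eq:deg}, the least singular value of $U$ is $\gtrsim1$, and hence so is that of $\Pi U$. The matrix $\Pi U$ has one row per cluster, repeated at most $T$ times. These $S$ rows are therefore at mutual distances $\gtrsim T^{-1/2}$. Let $\hat U$ replace each row of $U$ by its $k$-means center. Since $\Pi U$ is a feasible solution, $\|\hat U-\Pi U\|_F\lesssim\|U-\Pi U\|_F\to0$. So all but $o(T)$ points are assigned a center that is within a third of the least mutual distance from the row of their own cluster. Each cluster has $\gtrsim T$ points and there are only $S$ centers. Each row thus has exactly one such center, and (a) follows.
\end{proof}

The comparison of inner connectivity with leakage at the scale $\theta^2$ follows the approach of \cite{GHL} for prescribed proximity graphs. The logarithmic cutoff is the classical proof that sets of codimension two have zero capacity. The rounding argument is that of \cite{LR}.

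\begin{theorem}\label{thm:fail}
Under Assumption~\ref{as}, in case ii), with probability tending to one the graph has $\gtrsim T$ connected components with two vertices each. Consequently the eigenvectors in step [S2] are not determined, and one admissible choice maps all but $2S$ points to the same row.
\end{theorem}
\begin{proof}
Put $\alpha=1/(8R_0)$, and let $R\ge8R_0$ be a large constant. Choose $\gtrsim T$ sites $\xi\in\Mc:=\bigcup_\ell\Mc_\ell$ at mutual distances at least $3h$. Call a site \emph{shielded} if:
\begin{itemize}
\item $B(\xi,h)$ contains exactly two window points, and $B(\xi,Rh/2)$ contains no others;
\item every other window point $y\in B(\xi,h\log^2T)$ has $\delta(y)\le3\alpha\rho(y,\xi)$.
\end{itemize}
The last inequality is automatic for regular points farther away, since $\delta(y)\le r_0$. At a shielded site, every point $y$ outside the pair is thus farther than $R_0\max\{\delta(y),2h\}$ from both of its members. By Theorem~\ref{thm:large}(a), only an exceptional column can join the pair to the rest of the graph. Non-exceptional columns are nonzero, by Theorem~\ref{thm:large}(b), \eqref{eq:cap} and \eqref{eq:mass}. So all but $o(T)$ shielded sites give components with two vertices.

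It remains to count the shielded sites. Fix $\xi$, and let $\Omega$ be the union of the balls $B(x,\alpha\rho(x,\xi))$ over $x\in\Mc$ with $\rho(x,\xi)\ge Rh$. Then $\Omega$ misses $B(\xi,Rh/2)$, and $\mu(\Omega^c)\lesssim R^m/T$. With probability at least a constant $\pi_R>0$, exactly two window points lie outside $\Omega$, and both lie in $B(\xi,h)$. Given this, the others are independent with law $\mu(\,\cdot\mid\Omega)$.

A point $y\in\Omega$ with $\rho(y,\xi)=r$ lies in one of the defining balls, whose radius is between $\alpha r/2$ and $3\alpha r/2$. If that ball contains another point, then $\delta(y)\le3\alpha r$. Sum over dyadic ranges of $r$. For a constant $a>0$ independent of $R$, the expected number of points that violate the inequality is
\[
O\Bigl(\sum_{i\ge0}(2^iR)^m e^{-a(2^iR)^m}\Bigr).
\]
This is less than $1/2$ for large $R$. Each site is therefore shielded with probability at least $\pi_R/2$.

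Whether $\xi$ is shielded depends only on the points in $B(\xi,2h\log^2T)$. Changing one point thus affects $O(\log^{2m}T)$ sites. By McDiarmid's inequality, $\gtrsim T$ sites are shielded with probability tending to one. Finally, the normalized indicators of $S$ of the resulting components are admissible eigenvectors, with eigenvalue zero.
\end{proof}

\begin{remark}
The exponent $10$ in the probability bounds was arbitrary. By a union bound, Theorem~\ref{thm:cluster}(b) holds simultaneously at all times of any period whose length is polynomial in $T$.
\end{remark}

\begin{remark}
The proofs of Theorems~\ref{thm:small}, \ref{thm:large}, \ref{thm:cluster}(b) and \ref{thm:fail} use only that the $\Mc_\ell$ are compact and connected, with $\mu(B(x,r)\cap\Mc_\ell)\asymp r^m$ for $x\in\Mc_\ell$ and $r\le2$. Theorem~\ref{thm:cluster}(b) also needs them to be at positive $\rho$-distance. These results therefore cover bounded noise, modeled by densities bounded above and below on disjoint tubes around the subspaces in the unit sphere of $\R^N$. In that case $m=N-1$.
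\end{remark}

\section{Relation to Numerical Results}
\label{sec:numerical}

No new experiments are reported here. Those of \cite{MBD} use $n=50$ with $T=400$ and $T=500$, and find that clustering deteriorates when $n$ is reduced too far. Under the hypotheses of Theorem~\ref{thm:cluster}, such a lower limit on $n$ is an effect of a finite window, since $n=1$ is eventually enough for consistency. A small objective error also does not certify the labels. Almost every column has a smaller cost $G$ in case ii), where it is $O(r_0^2)$ and the graph fragments, than in case i), where it is $\gtrsim\theta^2$ and clustering succeeds.

The theorems are asymptotic at fixed $d$ and $\lambda$. The proofs require a window that is at least exponential in $d$, so they make no quantitative prediction at the sizes above. Budgets between cases i) and ii) are not covered. Theorem~\ref{thm:fail} concerns step [S2] as it stands, and does not rule out a repair by post-processing as in \cite{WWS}.

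\end{document}
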